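# Iterative Randomized Rounding Beats $1-1/e$ by $\Omega(1/\sqrt{k})$ for Cardinality Constrained Separable Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *separable assignment problem* (SAP), items are assigned to bins so as to maximize the total value, and each bin has its own downward closed constraint. Fleischer et al. [Math. Oper. Res., 2011] round the configuration LP in one step and keep a $1-\frac1e$ fraction of its value. Doron-Arad, Kulik and Shachnai asked whether rounding *iteratively* does better. They showed that it does for identical bins with one knapsack constraint and one cardinality constraint.

We show that a cardinality constraint alone suffices, and we determine the possible gain up to a logarithmic factor. If each bin holds at most $k$ items, then two rounds of sampling, with one concave program solved between them, keep in expectation a $1-\frac1e+\Omega(1/\sqrt k)$ fraction of the value of any LP solution. The other constraints and the values are arbitrary and may differ between bins. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm gains more than $O(\sqrt{\log k/k})$, even for Maximum Coverage with sets of size at most $k$.

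For the generalized assignment problem with a fixed number $d$ of knapsack constraints per bin, we deduce a randomized approximation ratio of $1-\frac1e+\Omega(1/\sqrt{d\log 2d})$. Under the same complexity assumption, the gain cannot exceed $O(\sqrt{\log (2d)/d})$.

## 1 Introduction

We study **separable assignment problems (SAP)**. The input consists of items, bins, and a value $v_{ij}\ge 0$ for placing item $i$ in bin $j$. Each bin has a family of feasible item sets that is closed under taking subsets. We seek a feasible assignment of maximum value. Examples include multiple knapsack, the generalized assignment problem (GAP), and Maximum Coverage.

Fleischer et al. [10] solve the configuration LP and sample one feasible set for each bin independently. This keeps a $1-\frac1e$ fraction of the LP value. One-step rounding can lose this much even when every bin holds a single item: take $m$ bins, $m$ items of unit value, and the uniform LP solution.

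Doron-Arad, Kulik and Shachnai [6] proposed to sample only some of the bins and then optimize again. They obtained an efficient approximation scheme for identical bins with a knapsack constraint and a cardinality constraint. Their analysis uses a *linear structure*, which describes the configuration polytope approximately by few inequalities. They point out that such a structure is unlikely to exist already for two knapsack constraints. This leads to the following question.

> How much does iterative randomized rounding gain when nothing is known about the bins except a cardinality constraint?

We show that for bins holding at most $k$ items, the gain is at least of order $1/\sqrt k$. Up to a factor of $\sqrt{\log k}$, no rounding of the configuration LP can guarantee more.

### 1.1 Related Work

The ratio $1-\frac1e$ is optimal for general SAP unless $\mathrm P=\mathrm{NP}$, by Feige's hardness result for Maximum Coverage [8]. Better ratios are known under specific restrictions.

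- Feige and Vondrák [9] exceed $1-\frac1e$ by a small constant for GAP, where each bin has one knapsack constraint.
- Cohen, Kulik and Shachnai [5] obtain a ratio of about $0.653$ for identical bins with two knapsack constraints. For three or more knapsack constraints we know of no published ratio above $1-\frac1e$, even for identical bins.
- Ageev and Sviridenko [1] improve the ratio for Maximum Coverage when each *element* lies in few sets. Our restriction is instead on the size of the *sets*.

For unweighted coverage by sets of size at most $k$, the greedy algorithm gains a term of order $1/k$, because its increments are integers. We know of no published gain of larger order.

Iterative randomized rounding of configuration LPs was used for vector bin packing by Kulik, Mnich and Shachnai [15], and for maximization in [6].

The closest work in spirit concerns constraint satisfaction with each variable in at most $k$ constraints. Håstad [14] beats the random assignment by $\Omega(1/k)$. Trevisan [18] shows that a gain beyond $O(1/\sqrt k)$ is hard. Barak et al. [3] attain $\Omega(1/\sqrt k)$ for XOR constraints of odd arity and for triangle-free instances. We borrow their idea of fixing some variables at random and letting the others respond. In our setting an item may lie in any number of configurations, and configurations may overlap arbitrarily.

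### 1.2 Our Results

An instance of **$k$-SAP** is a SAP instance in which every feasible set has at most $k$ items. The guarantees of our algorithms hold in expectation. Formal definitions appear in Section 2.

**Theorem 1.1.** *There are a constant $c_1>0$ and a randomized polynomial-time algorithm with the following property. Given a $k$-SAP instance and an explicitly listed solution $x$ of its configuration LP, of value $v(x)$, it returns a solution of expected value at least*
$$\Big(1-\frac1e+\frac{c_1}{\sqrt k}\Big)\cdot v(x).$$

The LP has an FPTAS whenever the single bin problem does (Lemma 2.1). This gives the next result.

**Corollary 1.2.** *Every variant of $k$-SAP whose single bin problem has an FPTAS admits a randomized polynomial-time $\big(1-\frac1e+\Omega(1/\sqrt k)\big)$-approximation. This includes weighted Maximum Coverage with sets of size at most $k$. For fixed $k$, it includes every variant in which feasibility can be tested in polynomial time.*

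The method also applies to bins that hold many items. In **$d$-GAP**, each bin has $d$ knapsack constraints, and both sizes and values may depend on the bin. Vector multiple knapsack is a special case.

**Theorem 1.3.** *There is a constant $c_2>0$ such that, for every fixed $d\ge1$, $d$-GAP admits a randomized polynomial-time $\big(1-\frac1e+c_2/\sqrt{d\ln 2d}\big)$-approximation. The guarantee holds relative to the configuration LP.*

Both bounds are nearly optimal.

**Theorem 1.4.** *There is a constant $c_3$ such that the following hold for every $k\ge2$ and $\alpha_k=1-\frac1e+c_3\sqrt{\ln k/k}$.*

1. *Unless $\mathrm{NP}\subseteq \mathrm{BPP}$, there is no randomized polynomial-time $\alpha_k$-approximation for unweighted Maximum Coverage with sets of size at most $k$. The same holds for $k$-GAP.*
2. *Some instance of both $k$-SAP and $k$-GAP has optimum at most $\alpha_k$ times the optimum of its configuration LP.*

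The remaining gaps in the gain are a factor $O(\sqrt{\log k})$ for $k$-SAP and a factor $O(\log 2d)$ for $d$-GAP. Our constants are small, and we do not improve on the ratio of [5] for its special case.

### 1.3 Technical Overview

This subsection is informal. Assume that all values equal one.

**The Algorithm.** We sample configurations for a random two thirds of the bins. For the remaining bins we maximize $\sum_i(1-e^{-\ell_i})$, where $i$ ranges over the uncovered items and $\ell_i$ is the fractional coverage of $i$. We then sample again. This concave objective is familiar from the Poisson rounding of Dughmi, Roughgarden and Yan [7].

**High Level Analysis.** After the first round, the number of uncovered items in a configuration should fluctuate by about $\sqrt k$. Moving probability toward the luckier configurations should then gain a $1/\sqrt k$ fraction. There are two obstacles.

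First, different bins may move toward the same items. The resulting loss is a quadratic form in the covariance of their moves, and it can exceed the gain. We let $\Gamma$ be the largest value of any suitably normalized quadratic form of this kind. Every such form also prescribes a way for the second-round bins to *avoid* the first-round samples, and this gains $\Omega(\Gamma)$. Hence an error of size $O(\Gamma)$ can always be charged to the algorithm's own gain.

Second, pairs of bins may offer no fluctuation to exploit. Suppose each bin chooses a line from its own parallel class of an affine plane. Then any two choices overlap in exactly one item. We therefore use *triples* of configurations with a common item. One group of sampled bins turns the tensor of these triples into a random matrix. A second group turns the matrix into a vector, which tells the remaining bins how to move. The gain is $\Omega(1/\sqrt k)$ times the LP value, minus errors of size $O(\Gamma)$.

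**Technical Contribution.** The main new step is the bound on $\Gamma$ in terms of the gain. It replaces both the linear structure of [6] and the structural assumptions of [3]. It also pays for the truncations needed to turn the triple tensor into probabilities. Truncating a random matrix to obtain a bounded test matrix is an idea from the proof of the noncommutative Khintchine inequality by Haagerup and Musat [13].

### 1.4 Organization

Section 2 fixes notation. Section 3 presents the algorithm and the main lemmas. These are proved in Section 4, except for Lemma 3.5, which is proved in Section 5. Sections 6 and 7 prove Theorems 1.3 and 1.4.

## 2 Preliminaries

A SAP instance has items $I$, bins $[m]$, and values $v_{ij}\ge0$. Each bin $j$ has a nonempty family $\mathcal C_j\subseteq 2^I$ closed under subsets. A *solution* chooses $C_j\in\mathcal C_j$ for each $j$. Its value is $\sum_i\max_{j:\,i\in C_j}v_{ij}$, where an empty maximum is zero. Thus an item chosen several times stays in its best bin.

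The *single bin problem* asks for a maximum weight member of $\mathcal C_j$, given nonnegative item weights. In Maximum Coverage the bins are identical, and the feasible sets are the subsets of the input sets. In $d$-GAP we are given sizes $s_{ij}\in[0,1]^d$, and $C\in\mathcal C_j$ if and only if $\sum_{i\in C}s_{ij}\le(1,\dots,1)$.

A *configuration* is a pair $a=(j(a),C_a)$ with $C_a\in\mathcal C_{j(a)}$. The configuration LP is
$$\max\ v(x)=\sum_a x_a\sum_{i\in C_a}v_{i,j(a)}\quad\text{s.t.}\quad \sum_{a:\,j(a)=j}x_a=1\ \ \forall j,\qquad \sum_{a:\,i\in C_a}x_a\le1\ \ \forall i,\qquad x\ge0 .$$

**Lemma 2.1** ([10]). *Given a $\beta$-approximation algorithm for the single bin problem and $\varepsilon>0$, one can compute a $(\beta-\varepsilon)$-approximate solution of the configuration LP. The running time and the number of calls to the algorithm are polynomial in the input size and $1/\varepsilon$.*

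Fix a feasible $x$ with $v(x)>0$. Let $\Omega$ be its support, and let $\Omega_j\subseteq\Omega$ consist of the configurations of bin $j$. We write $x(L)=\sum_{a\in L}x_a$. The notation $O(\cdot)$ hides only absolute constants.

**Layers.** For an item $i$, let $t_1<\dots<t_r$ be the distinct positive values $v_{i,j(a)}$ over $a\in\Omega$ with $i\in C_a$, and let $t_0=0$. For each $s\in[r]$, the item has a *layer*
$$L=\{a\in\Omega:\ i\in C_a,\ v_{i,j(a)}\ge t_s\}\qquad\text{of weight } w_L=t_s-t_{s-1}.$$
Layers of different items are regarded as distinct. We have $x(L)\le1$ and $v(x)=\sum_Lw_L\,x(L)$. The value of a solution chosen from $\Omega$ is the total weight of the layers it *hits*, meaning those that contain a chosen configuration.

Define
$$\bar w_L=w_Le^{-x(L)},\qquad q_L=\sum_j x(L\cap\Omega_j)^2,\qquad Q=\sum_L\bar w_Lq_L .$$
A layer is *light* if $q_L\le\frac14$, and *heavy* otherwise.

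**Kernels.** We equip $\mathbb R^\Omega$ with the inner product $\langle f,h\rangle=\sum_ax_af_ah_a$ and its norm $\|\cdot\|$. We also write $\|f\|_1=\sum_ax_a|f_a|$. Products of vectors are entrywise.

A *kernel* $K:\Omega\times\Omega\to\mathbb R$ is identified with the operator $(Kf)_a=\sum_bK(a,b)x_bf_b$. Its row at $a$ is $K_a=K(a,\cdot)$, its transpose is $K^{\mathsf T}$, and its entrywise square is $K^{\circ2}$. Row and column sums are weighted by $x$. With $\mathbf e_a=\mathbf 1_{\{a\}}/x_a$, we have $K(a,b)=\langle \mathbf e_a,K\mathbf e_b\rangle$. In particular, diagonal entries are monotone in the positive semidefinite order $\preceq$.

By Schur's test, a nonnegative kernel with row and column sums at most $1$ has operator norm at most $1$.

**Definition 2.2.** *A kernel is* bounded *if its operator norm and the norms of all its rows and columns are at most $1$. It is* admissible *if, in addition, all its entries lie in $[-1,1]$. Let*
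$$\mathcal B(K)=\sum_L\bar w_L\langle \mathbf 1_L,K\mathbf 1_L\rangle,\qquad \Gamma=\max\{\mathcal B(K):K\text{ is admissible}\}.$$

**Observation 2.3.** *A kernel $K$ is admissible in each of the following cases.*

1. *$0\preceq K\preceq \mathrm{Id}$, and all diagonal entries are at most $1$.*
2. *All entries lie in $[0,1]$, and all row and column sums are at most $1$.*

In the first case, $K(a,b)^2\le K(a,a)K(b,b)$ and $\|K_a\|^2=K^2(a,a)\le K(a,a)$. The second case follows from Schur's test and $K^{\circ2}\le K$.

Let $A(a,b)=1$ if $j(a)=j(b)$, and $A(a,b)=0$ otherwise. This kernel is the orthogonal projection that averages within each bin. It is admissible and satisfies $\|A\mathbf 1_L\|^2=q_L$. Therefore
$$Q=\mathcal B(A)\le\Gamma. \tag{1}$$

We also use the Efron–Stein inequality.

**Lemma 2.4** ([4, Theorem 3.1]). *Let $Z$ be a function of independent variables $\omega_j$ with finite ranges. For each $j$, let $Z_j$ be a function of the variables other than $\omega_j$. Then $\operatorname{Var}(Z)\le\sum_j\mathbb E(Z-Z_j)^2$.*

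## 3 The Algorithm

> **Algorithm 1: Two-Round Randomized Rounding**
>
> **Input:** a SAP instance, an LP solution $x$, and $\varepsilon>0$.
>
> 1. Place each bin independently and uniformly in one of three groups $J_1,J_2,J_3$.
> 2. For each $j\in J_1\cup J_2$, independently sample $\omega_j\in\Omega_j$ according to $x$. Let $\mathcal U$ be the set of layers not hit.
> 3. Among vectors $x'$ consisting of a distribution on $\Omega_j$ for each $j\in J_3$, and vanishing elsewhere, minimize $\Phi(x')=\sum_{L\in\mathcal U}w_Le^{-x'(L)}$ up to an additive error $\varepsilon\, v(x)$.
> 4. For each $j\in J_3$, independently sample $\omega_j\in\Omega_j$ according to $x'$.
> 5. Return $(C_{\omega_j})_{j\in[m]}$.

Step 3 minimizes an explicit convex function over a product of simplices, so it takes polynomial time [12]. The distinction between $J_1$ and $J_2$ matters only in the analysis.

Define the *gain*
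$$g=\sum_L\bar w_L-\mathbb E\big[\min_{x'}\Phi(x')\big].$$
Step 4 misses a layer $L$ with probability at most $e^{-x'(L)}$. Hence the value $V$ of the output satisfies
$$\mathbb E[V]\ \ge\ \sum_Lw_L\big(1-e^{-x(L)}\big)+g-\varepsilon\,v(x). \tag{2}$$

Write $J=(J_1,J_2,J_3)$. For $t\in\{1,2,3\}$, let $\Omega^t=\bigcup_{j\in J_t}\Omega_j$ and $L_t=L\cap\Omega^t$, and let $R_t$ denote multiplication by $\mathbf 1_{\Omega^t}$. For $t\in\{1,2\}$, let $\mathcal E^t_L$ be the event that no bin of $J_t$ hits $L$. Since $1-s\ge4^{-s}$ on $[0,\frac12]$,
$$\Pr(\mathcal E_L^t\mid J)\ge\tfrac14\qquad\text{for every light layer }L. \tag{3}$$

**Main Lemmas.** We bound $g$ by exhibiting feasible solutions for Step 3. They are built from the following objects.

**Definition 3.1.** *A* guide *is a random kernel $N$, determined by $J$ and $(\omega_j)_{j\in J_1}$, that is always bounded and satisfies $\mathbb E[N(a,b)^2\mid J]\le4$ for all $a,b$.*

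**Definition 3.2.** *The* signal *of a guide $N$ is*
$$\operatorname{sig}(N)=\mathbb E_J\sum_{L\text{ light}}\bar w_L\ \mathbb E\big[\langle \mathbf 1_{L_3},N\mathbf 1_{L_2}\rangle\ \big|\ J,\mathcal E^1_L\big].$$

Intuitively, $N(a,b)$ says how much less likely $a$ should become when $b$ is sampled. The first lemma turns signal into gain.

**Lemma 3.3.** *There is a constant $c_4\ge2$ such that, for every guide $N$ and every $\lambda\in(0,1/c_4]$,*
$$g\ \ge\ \frac Q9+\frac{\lambda^3}4\operatorname{sig}(N)-c_4\lambda^4\,\Gamma .$$

Applying it to the kernel that defines $\Gamma$ controls the error term.

**Lemma 3.4.** *There is a constant $c_5>0$ such that $g\ge c_5\Gamma$.*

So far no cardinality constraint has been used. With Theorem 1.3 in mind, we impose it only on a part of each configuration. For every $a\in\Omega$, fix a *core* $\hat a\subseteq C_a$ with $|\hat a|\le k$. For a layer $L$ of item $i$, let $\hat L=\{a\in L:i\in\hat a\}$. The share of the LP value carried by the cores is
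$$\theta=\frac1{v(x)}\sum_ax_a\sum_{i\in\hat a}v_{i,j(a)}=\frac1{v(x)}\sum_Lw_L\,x(\hat L).$$

**Lemma 3.5.** *There is a guide $N$ with*
$$\operatorname{sig}(N)\ \ge\ \frac1{432\sqrt k}\sum_L\bar w_L\,x(\hat L)^3-O(\Gamma).$$

Together these give the approximation guarantee.

**Lemma 3.6.** *There is a constant $c_6>0$ such that, for every choice of cores of size at most $k$,*
$$\mathbb E[V]\ge\Big(1-\frac1e+\frac{c_6\,\theta^3}{\sqrt k}-\varepsilon\Big)v(x).$$

Theorem 1.1 follows by taking $\hat a=C_a$ and $\varepsilon=c_6/(2\sqrt k)$.

## 4 The Analysis

### 4.1 A Bounded Response

In this subsection $J$ is fixed, and expectations are over $(\omega_j)_{j\in J_2}$. Let $y$ be a bounded kernel that vanishes outside $\Omega^3\times\Omega^2$ and satisfies $yA=0$. Define
$$Y_a=\sum_{j\in J_2}y(a,\omega_j),\qquad z_a=\frac{\sin Y_a-\mathbb E\sin Y_a}{4\,\mathbb E\cos Y_a}. \tag{4}$$
The summands of $Y_a$ are independent and have mean zero, so $\mathbb EY_a^2=\|y_a\|^2\le1$. Hence $\mathbb E\cos Y_a\ge\frac12$ and $|z_a|\le1$. Also, $z$ vanishes outside $\Omega^3$.

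**Lemma 4.1.** *For every light layer $L$ and every $a\in\Omega$,*
$$\mathbb E[z_a\mid\mathcal E^2_L]=-\tfrac14(y\mathbf 1_L)_a+O\Big(q_L+\big(y^{\circ2}(\mathrm{Id}+A)\mathbf 1_L\big)_a\Big).$$

*Proof.* For $j\in J_2$, put $p_j=x(L\cap\Omega_j)\le\frac12$ and
$$\mu_j=\sum_{b\in L\cap\Omega_j}x_b\,y(a,b),\qquad \nu_j=\sum_{b\in L\cap\Omega_j}x_b\,y(a,b)^2,\qquad \sigma_j^2=\sum_{b\in\Omega_j}x_b\,y(a,b)^2\le1 .$$
Let $U_j=\nu_j+p_j\sigma_j^2+p_j^2$ and $U=\sum_jU_j$. It suffices to prove the claim with error $O(U)$.

Let $\mathrm i=\sqrt{-1}$, and put
$$\varphi_j=\mathbb Ee^{\mathrm iy(a,\omega_j)},\qquad \psi_j=\sum_{b\in L\cap\Omega_j}x_be^{\mathrm iy(a,b)} .$$
By Taylor's theorem, $|\varphi_j-1|\le\sigma_j^2/2\le\frac12$ and $\psi_j=p_j+\mathrm i\mu_j+O(\nu_j)$. The samples remain independent given $\mathcal E_L^2$, so
$$\mathbb E[e^{\mathrm iY_a}\mid\mathcal E^2_L]=\prod_j\frac{\varphi_j-\psi_j}{1-p_j}=\mathbb E[e^{\mathrm iY_a}]\prod_j(1-t_j),\qquad t_j=\frac{\psi_j-p_j\varphi_j}{\varphi_j(1-p_j)} .$$
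We have $|t_j|\le8p_j$. Using $\mu_j^2\le p_j\nu_j$, we also have
$$t_j=\mathrm i\mu_j+O\big(\nu_j+p_j\sigma_j^2+|\mu_j|(\sigma_j^2+p_j)\big)=\mathrm i\mu_j+O(U_j).$$

By Cauchy–Schwarz, $\sum_j|\mu_j|\le\sqrt U$. Thus $\sum_j|t_j|\le\min\{8,\sqrt U+O(U)\}=O(\sqrt U)$, and
$$\prod_j(1-t_j)=1-\sum_jt_j+O\Big(\big(\textstyle\sum_j|t_j|\big)^2\Big)=1-\mathrm i\,(y\mathbf 1_L)_a+O(U).$$
Taking imaginary parts gives
$$\mathbb E[\sin Y_a\mid\mathcal E_L^2]=\mathbb E\sin Y_a-(y\mathbf 1_L)_a\,\mathbb E\cos Y_a+O(U).$$
Now apply (4). ∎

**Lemma 4.2.** *For every $\phi\in\mathbb R^\Omega$, we have $\mathbb E\langle\phi,z\rangle^2\le3\|\phi\|^2$.*

*Proof.* Let $Z=\langle\phi,\sin Y\rangle$. For $j\in J_2$, let $s=y(\cdot,\omega_j)$ and $Z_j=\langle\phi,\sin(Y-s)\rangle$. Let $s'$ be a copy of $s$ independent of all the samples. Then $Z-Z_j$ has the same distribution as
$$\langle\phi,\ \sin(Y-s+s')-\sin(Y-s)\rangle .$$
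Entrywise, the difference of sines is within $s^2+s'^2$ of $s'\cos Y$. Therefore
$$\mathbb E(Z-Z_j)^2\le3\,\mathbb E\langle\phi\cos Y,s'\rangle^2+6\,\mathbb E\langle|\phi|,s^2\rangle^2 .$$

Sum over $j$ and apply Lemma 2.4. Since $s'$ is independent of $Y$,
$$\operatorname{Var}(Z)\le3\,\mathbb E\|y^{\mathsf T}(\phi\cos Y)\|^2+6\,\big\|(y^{\circ2})^{\mathsf T}|\phi|\big\|^2\le9\|\phi\|^2 .$$
The last step uses Schur's test for $y^{\circ2}$. Finally, replace $\phi_a$ by $\phi_a/(4\,\mathbb E\cos Y_a)$, which at least halves its absolute value. ∎

### 4.2 The Proof of Lemma 3.3

Let $\lambda\le\frac12$. Given $J$ and the samples of $J_1$, the kernel
$$y=-\lambda R_3N(\mathrm{Id}-A)R_2$$
has operator norm and row norms at most $\lambda$, and column norms at most $2\lambda$. Since $A$ commutes with $R_2$, we have $yA=0$. Thus Section 4.1 applies.

With $z$ as in (4), define
$$x'_a=x_a\big(1+\lambda^2(z-Az)_a\big)\qquad(a\in\Omega^3).$$
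This is feasible for Step 3. It satisfies $x'(L)=x(L_3)+\lambda^2X_L$, where $X_L=\langle(\mathrm{Id}-A)\mathbf 1_{L_3},z\rangle\in[-2,2]$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$g\ \ge\ \sum_L\bar w_L-\mathbb E\sum_{L\in\mathcal U}w_Le^{-x(L_3)}\big(1-\lambda^2X_L+\lambda^4X_L^2\big). \tag{5}$$
We treat the three terms in the parentheses in turn.

**The constant term.** Let $\pi_L=e^{-x(L_3)}\Pr(L\in\mathcal U\mid J)$. For $p\in[0,1]$ we have $e^{-p}(1-p^2)\le1-p\le e^{-p-p^2/2}$. Also, $e^{-t/2}\le1-t/3$ on $[0,1]$. Hence
$$e^{-x(L)}(1-q_L)\ \le\ \pi_L\ \le\ e^{-x(L)}\Big(1-\frac13\sum_{j\in J_1\cup J_2}x(L\cap\Omega_j)^2\Big). \tag{6}$$
Averaging over $J$ gives
$$\sum_L\bar w_L-\mathbb E\sum_Lw_L\pi_L\ge\tfrac29Q. \tag{7}$$

**The quadratic term.** The kernel $\Sigma(a,b)=\mathbb E[z_az_b]$ is positive semidefinite, and its diagonal entries are at most $1$. By Lemma 4.2 its operator norm is at most $3$, so $\Sigma/3$ is admissible. Since $X_L=\langle\mathbf 1_L,z\rangle-\langle A\mathbf 1_L,z\rangle$, we have $\mathbb EX_L^2\le2\langle\mathbf 1_L,\Sigma\mathbf 1_L\rangle+6q_L$. Using $w_L\le e\bar w_L$ and (1),
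$$\sum_Lw_L\,\mathbb EX_L^2=O(\Gamma). \tag{8}$$

**The linear term.** Fix $J$ and a light layer $L$, and write $f=\mathbf 1_{L_3}$ and $h=\mathbf 1_{L_2}$. For the moment, also fix the samples of $J_1$. Lemma 4.1 gives
$$\mathbb E[X_L\mid\mathcal E_L^2]=\tfrac\lambda4\big\langle(\mathrm{Id}-A)f,N(\mathrm{Id}-A)h\big\rangle+O\Big(q_L+\big\langle\mathbf 1_L,(\mathrm{Id}+A)y^{\circ2}(\mathrm{Id}+A)\mathbf 1_L\big\rangle\Big).$$
Both $\|Af\|^2$ and $\|Ah\|^2$ are at most $q_L$. Therefore
$$\lambda|\langle Af,Nh\rangle|\le q_L+\lambda^2\|Nh\|^2,\qquad\lambda|\langle f,NAh\rangle|\le q_L+\lambda^2\|N^{\mathsf T}f\|^2,\qquad|\langle Af,NAh\rangle|\le q_L .$$
It follows that
$$\mathbb E[X_L\mid\mathcal E_L^2]=\tfrac\lambda4\langle f,Nh\rangle+O\big(q_L+\lambda^2\langle\mathbf 1_L,K\mathbf 1_L\rangle\big), \tag{9}$$
where
$$K=R_2N^{\mathsf T}NR_2+R_3NN^{\mathsf T}R_3+\lambda^{-2}(\mathrm{Id}+A)y^{\circ2}(\mathrm{Id}+A).$$

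The first two summands of $K$ are admissible by Observation 2.3(1). The third is nonnegative and has row and column sums at most $16$. By Definition 3.1, each of its entries has expectation at most $64$ given $J$. Observation 2.3(2) therefore gives $\mathcal B(\mathbb E[K\mid J])=O(\Gamma)$.

Now average (9) over the samples of $J_1$, conditioned on $\mathcal E^1_L$. Since $\langle\mathbf 1_L,K\mathbf 1_L\rangle\ge0$, this conditioning increases its expectation by a factor of at most $4$, by (3). By (6), replacing $\pi_L$ with $e^{-x(L)}$ changes the contribution of $L$ by at most $2\bar w_Lq_L$. A heavy layer contributes at most $2\bar w_L\le8\bar w_Lq_L$ in absolute value. Thus
$$\mathbb E\sum_{L\in\mathcal U}w_Le^{-x(L_3)}X_L\ \ge\ \tfrac\lambda4\operatorname{sig}(N)-O(Q+\lambda^2\Gamma). \tag{10}$$

Substituting (7), (8) and (10) into (5) yields
$$g\ge\big(\tfrac29-O(\lambda^2)\big)Q+\tfrac{\lambda^3}4\operatorname{sig}(N)-O(\lambda^4\Gamma).$$
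The lemma follows for a sufficiently large constant $c_4$. ∎

### 4.3 The Proof of Lemma 3.4

Let $K$ be admissible with $\mathcal B(K)=\Gamma$. Then $K$ is a deterministic guide.

An ordered pair of distinct bins lies in $J_3\times J_2$ with probability $\frac19$. Hence
$$\mathbb E\langle\mathbf 1_{L_3},K\mathbf 1_{L_2}\rangle\ge\tfrac19\big(\langle\mathbf 1_L,K\mathbf 1_L\rangle-q_L\big).$$
For a heavy layer, $\langle\mathbf 1_L,K\mathbf 1_L\rangle\le1\le4q_L$. Thus $\operatorname{sig}(K)\ge(\Gamma-4Q)/9$. With $\lambda=1/(72c_4)$, Lemma 3.3 gives
$$g\ge\frac{1-\lambda^3}9\,Q+\lambda^3\Big(\frac1{36}-c_4\lambda\Big)\Gamma\ge\frac{\lambda^3}{72}\,\Gamma .\qquad∎$$

### 4.4 Approximation Ratio

*Proof of Lemma 3.6.* Apply Lemma 3.3 with $\lambda=1/c_4$ to the guide of Lemma 3.5. By Lemma 3.4, the error $O(\Gamma)$ is $O(g)$, and it can be moved to the left side. Since $\bar w_L\ge w_L/e$, there is a constant $c'\in(0,\frac1{2e}]$ with
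$$g\ge\frac{c'}{\sqrt k}\sum_Lw_L\,x(\hat L)^3 .$$

Fix a layer, and let $\ell=x(L)$ and $\theta_L=x(\hat L)/\ell\in[0,1]$. The second derivative of $1-e^{-\ell}$ is at most $-1/e$ on $[0,1]$. Hence
$$1-e^{-\ell}\ge\Big(1-\frac1e\Big)\ell+\frac{\ell(1-\ell)}{2e}.$$
Since $1-\ell+\ell^2\ge\frac34$, we get
$$1-e^{-\ell}+\frac{c'}{\sqrt k}\,x(\hat L)^3\ \ge\ \Big(1-\frac1e\Big)\ell+\frac{3c'}{4\sqrt k}\,\ell\,\theta_L^3 .$$
Multiply by $w_L$ and sum over the layers. By Jensen's inequality, $\sum_Lw_Lx(L)\theta_L^3\ge\theta^3v(x)$. The lemma now follows from (2). ∎

## 5 A Guide from Triple Intersections

This section proves Lemma 3.5. The partition $J$ is fixed until the last paragraph of the section, and expectations are over $\omega=(\omega_j)_{j\in J_1}$.

### 5.1 The Construction

For $a,b,c\in\Omega$, define
$$\beta_c(a,b)=\begin{cases}k^{-1/2}&\text{if }\hat a\cap\hat b\cap\hat c\ne\emptyset,\\0&\text{otherwise,}\end{cases}\qquad\qquad P(a,b)=\frac{|\hat a\cap\hat b|}k .$$
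Note that $\beta_c(a,b)$ is symmetric in its three arguments.

Each item lies in configurations of total mass at most $1$, and each core has at most $k$ items. Hence $P$ satisfies Observation 2.3(2), and so does $PA$. For the same reason,
$$\|\beta_c(a,\cdot)\|^2\le P(a,c)\le1,\qquad\|\beta_c\|_{\mathrm{op}}^2\le\sum_ax_aP(a,c)\le1. \tag{11}$$
For every layer $L$, Cauchy–Schwarz and $x(L)\le1$ then give
$$\|\beta_c\mathbf 1_L\|^2\le(P\mathbf 1_L)_c,\qquad\sum_cx_c\langle\mathbf 1_L,\beta_c\mathbf 1_L\rangle^2\le\langle\mathbf 1_L,P\mathbf 1_L\rangle. \tag{12}$$

Consider the symmetric random kernel
$$T=\sum_{j\in J_1}\big(\beta_{\omega_j}-\mathbb E\beta_{\omega_j}\big).$$
By independence and (11), $\mathbb E\,T(a,b)^2\le P(a,b)\le1$ and $\mathbb E\|T_a\|^2\le1$.

We make $T$ bounded in two steps. First, let $\rho_a=1/(1+\|T_a\|)$, let $D$ denote multiplication by $\rho$, and put $S=DTD$. All rows of $S$ have norm at most $1$. Second, obtain $S^\flat$ from $S$ by replacing every eigenvalue of absolute value greater than $1$ with zero. We set
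$$N=-S^\flat .$$

**Lemma 5.1.** *$N$ is a guide.*

*Proof.* The operator norm of $N$ is at most $1$. Since $N^2\preceq S^2$, its rows and columns have norm at most $1$.

By the spectral theorem, $S-S^\flat=SWS$ for an operator $W$ of norm at most $1$. Hence
$$|\langle\phi,(S-S^\flat)\phi'\rangle|\le\|S\phi\|\,\|S\phi'\|\qquad\text{for all }\phi,\phi'. \tag{13}$$
Taking $\phi=\mathbf e_a$ and $\phi'=\mathbf e_b$ gives $|N(a,b)|\le|T(a,b)|+1$. Therefore $\mathbb EN(a,b)^2\le4$. ∎

### 5.2 Removing the Spectral Truncation

The kernel $G=\mathbb E[S^2]$ is positive semidefinite, and its diagonal entries are at most $1$. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue greater than $1$. Put $G^\flat=\Pi+(\mathrm{Id}-\Pi)G$. Then $0\preceq G^\flat\preceq\mathrm{Id}$ and $G^\flat\preceq G$, so $G^\flat$ is admissible.

Write $\tilde\phi=\phi-\Pi\phi$. For every fixed vector $\phi$,
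$$\|\Pi\phi\|^2+\mathbb E\|S\tilde\phi\|^2=\langle\phi,G^\flat\phi\rangle. \tag{14}$$

For a layer $L$, write $f=\mathbf 1_{L_3}$ and $h=\mathbf 1_{L_2}$ as before. All errors below are bounded in terms of
$$\kappa_L=q_L+\langle f,G^\flat f\rangle+\langle h,G^\flat h\rangle+\langle\mathbf 1_L,P(\mathrm{Id}+A)\mathbf 1_L\rangle .$$
The kernels $A$, $R_3G^\flat R_3$, $R_2G^\flat R_2$, $P$ and $PA$ are admissible. Therefore
$$\sum_L\bar w_L\kappa_L\le5\Gamma. \tag{15}$$

Fix a light layer $L$, and define $F=\langle\tilde f,S\tilde h\rangle$.

**Lemma 5.2.** *$\mathbb E[\langle f,Nh\rangle\mid\mathcal E^1_L]=\mathbb E\langle f,Nh\rangle+\mathbb EF-\mathbb E[F\mid\mathcal E^1_L]+O(\kappa_L)$.*

*Proof.* Expand $f=\tilde f+\Pi f$ and $h=\tilde h+\Pi h$. Using (13), $\|S^\flat\|_{\mathrm{op}}\le1$ and $\|S^\flat\phi\|\le\|S\phi\|$, we get
$$|\langle f,Nh\rangle+F|\le\big(\|\Pi f\|+\|S\tilde f\|\big)\big(\|\Pi h\|+\|S\tilde h\|\big).$$
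By (14), the right side has expectation $O(\kappa_L)$. By (3), the same holds conditioned on $\mathcal E_L^1$. ∎

### 5.3 The Effect of Conditioning

**Lemma 5.3.** *With $\hat L_t=\hat L\cap\Omega^t$,*
$$\mathbb EF-\mathbb E[F\mid\mathcal E^1_L]\ \ge\ \frac{x(\hat L_1)\,x(\hat L_2)\,x(\hat L_3)}{16\sqrt k}-O(\kappa_L).$$

*Proof.* Let $B=\{j\in J_1:\omega_j\in L\}$. For $j\in B$, draw $\omega'_j$ independently from $\Omega_j\setminus L$, with probabilities proportional to $x$. For $j\in J_1\setminus B$, let $\omega'_j=\omega_j$. Then $\omega'$ is distributed as $\omega$ conditioned on $\mathcal E^1_L$. We mark quantities computed from $\omega'$ with a prime, so our goal is to bound $\mathbb E[F-F']$.

Let $M=\{\omega_j,\omega'_j:j\in B\}$, and put
$$\Delta=T-T'=\sum_{j\in B}\big(\beta_{\omega_j}-\beta_{\omega'_j}\big).$$
Since $L$ is light, every fixed vector $\phi\ge0$ satisfies
$$\mathbb E\sum_{j\in B}\phi_{\omega_j}\le\langle\mathbf 1_L,\phi\rangle,\qquad\mathbb E\sum_{j\in B}\phi_{\omega'_j}\le2\langle A\mathbf 1_L,\phi\rangle. \tag{16}$$
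Given $j\in B$ and the pair $(\omega_j,\omega'_j)$, the expected size of $M$ is at most $4$. Hence
$$\mathbb E\Big[|M|\sum_{c\in M}\phi_c\Big]\le8\big\langle(\mathrm{Id}+A)\mathbf 1_L,\phi\big\rangle,\qquad\text{and in particular }\ \mathbb E|M|^2\le16. \tag{17}$$

We split the difference as
$$F-F'=\langle D\tilde f,\Delta D\tilde h\rangle+\big(\langle D\tilde f,T'D\tilde h\rangle-F'\big). \tag{18}$$

**The second term of (18).** Let $\delta_a=\rho_a/\rho'_a-1$. By (11),
$$|\delta_a|=\frac{\big|\|T'_a\|-\|T_a\|\big|}{1+\|T_a\|}\le\|\Delta_a\|,\qquad\text{so}\qquad\delta_a^2\le|M|\sum_{c\in M}P(a,c).$$
In particular, both $\max_a|\delta_a|$ and $\|\delta\|$ are at most $|M|$. Put
$$\Lambda=\|\delta\mathbf 1_L\|+|M|\big(\|\Pi f\|+\|\Pi h\|\big).$$
Then each of $\|\delta\tilde f\|$, $\|\delta\tilde h\|$ and $\|\delta\tilde f\|_1$ is at most $\Lambda$. For the last one, use Cauchy–Schwarz and $x(L)\le1$. Applying (17) with $\phi=P\mathbf 1_L$ gives $\mathbb E\Lambda^2=O(\kappa_L)$.

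The second term of (18) equals
$$\langle\delta\tilde f,S'\tilde h\rangle+\langle S'\tilde f,\delta\tilde h\rangle+\langle\delta\tilde f,S'(\delta\tilde h)\rangle .$$
The rows of $S'$ have norm at most $1$, so every entry of $S'(\delta\tilde h)$ is at most $\Lambda$ in absolute value. The whole expression is therefore at most $\Lambda\big(\|S'\tilde h\|+\|S'\tilde f\|+\Lambda\big)$ in absolute value. By (3) and (14), its expectation is $O(\kappa_L)$.

**The first term of (18).** The kernel $\beta_c$ is nonnegative, and both $Df$ and $Dh$ lie between $0$ and $\mathbf 1_L$. By (11) and (12),
$$\big|\langle D\tilde f,\beta_cD\tilde h\rangle-\langle Df,\beta_cDh\rangle\big|\le\big(\|\Pi f\|+\|\Pi h\|\big)\sqrt{(P\mathbf 1_L)_c}+\|\Pi f\|\,\|\Pi h\| .$$
By (14) and (16), the sum of these errors over $c\in M$ has expectation $O(\kappa_L)$. It remains to bound $\mathbb E\langle Df,\Delta Dh\rangle$ from below.

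For the negative part of $\Delta$, apply (16) with $\phi_c=\langle\mathbf 1_L,\beta_c\mathbf 1_L\rangle$, and then (12):
$$\mathbb E\sum_{j\in B}\langle Df,\beta_{\omega'_j}Dh\rangle\le2\|A\mathbf 1_L\|\,\|\phi\|\le q_L+\langle\mathbf 1_L,P\mathbf 1_L\rangle\le\kappa_L .$$

For the positive part,
$$\mathbb E\sum_{j\in B}\langle Df,\beta_{\omega_j}Dh\rangle=\sum_{c\in L_1}\sum_{b\in L_2}\sum_{a\in L_3}x_ax_bx_c\,\beta_c(a,b)\ \mathbb E[\rho_a\rho_b\mid\omega_{j(c)}=c].$$
Condition on $\omega_{j(c)}=c$. The summand of $T$ belonging to bin $j(c)$ has rows of norm at most $2$. Each row of the sum of the other summands has expected norm at most $1$. Thus $\|T_a\|$ and $\|T_b\|$ have conditional expectation at most $3$. The function $1/((1+s)(1+t))$ is convex and decreasing for $s,t\ge0$, so $\rho_a\rho_b$ has conditional expectation at least $\frac1{16}$.

Finally, $\beta_c(a,b)=k^{-1/2}$ whenever $a,b,c\in\hat L$, because all three cores contain the item of $L$. All other terms of the sum are nonnegative. ∎

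### 5.4 The Proof of Lemma 3.5

The kernel $-\frac12R_3\,\mathbb E[N]\,R_2$ is admissible, and $|\mathbb E\langle f,Nh\rangle|\le2\le8q_L$ for heavy layers. Hence
$$\sum_{L\text{ light}}\bar w_L\,\mathbb E\langle f,Nh\rangle\ge-2\Gamma-8Q.$$
Combining this with Lemmas 5.2 and 5.3, (1) and (15), we obtain
$$\sum_{L\text{ light}}\bar w_L\,\mathbb E[\langle f,Nh\rangle\mid\mathcal E^1_L]\ \ge\ \frac1{16\sqrt k}\sum_{L\text{ light}}\bar w_L\,x(\hat L_1)x(\hat L_2)x(\hat L_3)-O(\Gamma).$$

Now average over $J$. When $x(\hat L)^3$ is expanded over triples of bins, the triples with a repeated bin contribute at most $3q_L$. Therefore
$$\mathbb E_J\big[x(\hat L_1)x(\hat L_2)x(\hat L_3)\big]\ge\tfrac1{27}\big(x(\hat L)^3-3q_L\big).$$
Heavy layers satisfy $x(\hat L)^3\le4q_L$. The lemma follows from (1). ∎

## 6 Reduction from Knapsack Constraints

*Proof of Theorem 1.3.* For fixed $d$, the single bin problem has a PTAS [11]. By Lemma 2.1, we can compute an LP solution $x$ within any fixed relative error.

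Let $\tau=1/(1080\ln(10d))$. Call a pair $(i,j)$ *large* if some coordinate of $s_{ij}$ exceeds $\tau$, and *small* otherwise. Let the core of a configuration consist of the items that are large for its bin. Each core has at most $k=\lceil d/\tau\rceil=O(d\ln2d)$ items. If $\theta\ge0.1$, Lemma 3.6 gives the claimed ratio.

Otherwise, the small pairs carry at least $0.9\,v(x)$. For a small pair, let $p_{ij}$ be the total mass of the configurations of bin $j$ that contain $i$. For a large pair, let $p_{ij}=0$. Independently for each item $i$, send it to bin $j$ with probability $0.9\,p_{ij}$, and to no bin with the remaining probability. Then empty every bin that violates a constraint.

Condition on item $i$ being sent to bin $j$. In each coordinate, the load of the other items is a sum of independent $[0,\tau]$-valued variables with total mean at most $0.9$. By the Chernoff bound, it exceeds $0.95$ with probability at most
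$$\exp\Big(-\frac{0.9}{3\cdot18^2\,\tau}\Big)=\frac1{10d}.$$
Since $\tau\le0.05$, the item stays in the bin with probability at least $0.9$. The expected value is therefore at least $0.9^3\,v(x)>\big(1-\frac1e+0.09\big)v(x)$. ∎

## 7 Hardness and Integrality Gap

This section proves Theorem 1.4. We combine Feige's coverage construction [8] with random sparsification in the manner of Trevisan [18]. Set systems were encoded by vector constraints in the work of Sandeep [17]. For disjoint sets, the following simple encoding suffices.

**Lemma 7.1.** *Let $H_1,\dots,H_r$ be disjoint sets of size at most $k$. There are $k$ knapsack constraints on their union, with positive sizes, whose feasible sets are exactly the subsets of the sets $H_t$.*

*Proof.* Number the items of each $H_t$, and let $\delta_t=(2k)^{t-r-1}$. In constraint $p\in[k]$, the $p$-th item of $H_t$, if it exists, has size $1-k\delta_t$. The other items of $H_t$ have size $\delta_t$. Every $H_t$ is feasible.

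If $t<t'$, every item of $H_{t'}$ has size at least $\delta_{t'}\ge2k\delta_t$ in every constraint. Together with the $p$-th item of $H_t$, it therefore violates constraint $p$. ∎

By the *bin of* $H_1,\dots,H_r$ we mean the bin with these constraints, in which the items of the union have value $1$. All other items have value $0$ and size $(1,\dots,1)$. Every feasible set of this bin has at most $k$ items.

**Lemma 7.2.** *Fix a constant $b$, and let $k$ be sufficiently large and $r\le k^b$. Consider $rm$ events in a probability space, each of probability at most $1/m$. Draw $n=\lfloor km/2\rfloor$ independent points, regarded as distinct items. For each event, form the set of items in it, and trim this set to size at most $k$. With probability at least $0.9$, both of the following hold.*

1. *Trimming makes at most $m\le3n/k$ deletions in total.*
2. *Any $m$ events whose union has probability $p$ contain at most $(p+\gamma)n$ items, where $\gamma=\sqrt{3(b\ln k+4)/(2k)}$.*

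*Proof.* If an event contains $Z$ items, then $\mathbb E\max\{Z-k,0\}\le\mathbb E\,2^{Z-k}\le(\sqrt e/2)^k$. For large $k$, the expected number of deletions is thus at most $m/20$. So (1) fails with probability at most $0.05$.

There are at most $(er)^m$ choices of $m$ events, and $n\ge km/3$. By Hoeffding's inequality, (2) fails with probability at most $(er)^me^{-2\gamma^2n}\le e^{-3m}<0.05$. ∎

*Proof of Theorem 1.4.* By enlarging $c_3$, we may assume that $k$ is large. Let $\ell=\lceil\sqrt k\rceil$. We use the estimate $(1-1/\ell)^\ell\ge1/e-1/\ell$.

**Integrality gap.** Apply Lemma 7.2 with $m=r=\ell$ to the uniform distribution on $[\ell]^\ell$. The events are "coordinate $j$ equals $t$". Let bin $j$ be the bin of the $\ell$ disjoint sets belonging to coordinate $j$.

Giving mass $1/\ell$ to each set is feasible for the LP and has value at least $n-m$. Every integral solution has value at most $\big(1-(1-1/\ell)^\ell+\gamma\big)n$. This proves part 2.

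**Hardness.** A Label Cover instance is a biregular bipartite multigraph with sides $U$ and $U'$, and a map $\pi_e:\Sigma\to\Sigma'$ on each edge $e$. Labels $\sigma_u\in\Sigma$ and $\sigma_{u'}\in\Sigma'$ satisfy $e=uu'$ if $\pi_e(\sigma_u)=\sigma_{u'}$.

By the PCP theorem [2] and parallel repetition [16], the following holds for every $\delta\in(0,\frac12)$, with alphabets of size $\delta^{-O(1)}$. It is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied.

Take $\delta=\ell^{-7}$ and $r=|\Sigma|=k^{O(1)}$. Replace the instance by $r$ disjoint copies, which preserves both cases, and let $m=|U|$ afterwards.

A random point consists of:

- a uniform vertex $u'\in U'$;
- independent uniform edges $e_1,\dots,e_\ell$ at $u'$, whose other endpoints we call $u_1,\dots,u_\ell$;
- a uniform map $\chi:\Sigma'\to[\ell]$.

For $u\in U$ and $\sigma\in\Sigma$, let $H_{u,\sigma}$ be the event that $u_t=u$ and $\chi(\pi_{e_t}(\sigma))=t$ for some $t$. Its probability is at most $1/m$.

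If a labeling satisfies all edges, then the $m$ events $H_{u,\sigma_u}$ cover every point: take $t=\chi(\sigma_{u'})$.

Suppose instead that at most a $\delta$ fraction of the edges can be satisfied. A choice of $m$ events defines lists $\Sigma_u\subseteq\Sigma$ of average size $1$. Let $B_t=\pi_{e_t}(\Sigma_{u_t})$. If the sets $B_t$ are pairwise disjoint, the point is uncovered with probability at least $(1-1/\ell)^{\sum_t|\Sigma_{u_t}|}$ over $\chi$. By Jensen's inequality, the unconditional expectation of this expression is at least $(1-1/\ell)^\ell$.

We now bound the probability that the sets $B_t$ are not disjoint. Some list $\Sigma_{u_t}$ has more than $\ell^2$ labels with probability at most $1/\ell$. Let $p$ be the probability that $\Sigma_{u_1}$ and $\Sigma_{u_2}$ both have at most $\ell^2$ labels and $B_1\cap B_2\ne\emptyset$. Label each $u$ uniformly from its list. Label each $u'$ by projecting an independent uniform list label along a uniform incident edge. Use arbitrary labels for empty lists. In expectation this satisfies at least a $p/\ell^4$ fraction of the edges, so $p\le\ell^{-3}$.

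The sets $B_t$ therefore fail to be disjoint with probability at most $2/\ell$. Hence any $m$ events have a union of probability at most $1-\frac1e+\frac3\ell$.

Lemma 7.2 now yields a Maximum Coverage instance with budget $m$ and sets of size at most $k$. With probability at least $0.9$, its optimum is at least $(1-3/k)n$ in the first case, and at most $\big(1-\frac1e+\frac3\ell+\gamma\big)n$ in the second. For large enough $c_3$, a constant number of runs of an $\alpha_k$-approximation distinguishes the two cases.

For $k$-GAP, identify both $\Sigma$ and the set of copies with $\mathbb Z_r$. Create a bin for each left vertex $u$ of the original instance and each $s\in\mathbb Z_r$. It is the bin of the following $r$ trimmed sets: for each $\sigma$, the set $H_{u,\sigma}$ of copy $s+\sigma$. These sets are disjoint, since they belong to different copies.

There are $m$ bins, so the upper bound for the second case still holds. In the first case, use the same satisfying labeling in every copy. The bins $(u,s)$, for $s\in\mathbb Z_r$, can then take the sets $H_{u,\sigma_u}$ of all copies. The same gap follows. ∎
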